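# Model Reduction With and Without Time Windows: The Optimal Cost in Latent Dimension Is a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate models for evolution equations can be built by cutting the time axis into windows, training one autoencoder per window, and passing latent codes from each window to the next. Experiments favor this design, but its approximation theory does not distinguish many windows from one. This paper finds the optimal constant in the trade between windows and latent dimension. Every windowed model with $m$ latent variables can be merged into a one-window model with $2m$ latent variables, with Lipschitz constants independent of the horizon $T$ and of the number of windows. The factor two cannot be lowered. For suitable $m$-parameter solution families of the heat equation, two windows with $m$ latent variables stay well conditioned for all time, while every accurate one-window autoencoder with fewer than $m+k(m)$ latent variables has condition number at least $ce^T$. Here $k(m)\ge m/2$ always, and $k(m)\ge m-3$ when $m=2^j+1$. The latter bound comes from Mahowald's family in the stable homotopy groups of spheres. An asymptotic factor of $3/2$ is necessary even for lossless windows. Finally, the cost of merging agrees, up to an additive two, with the minimum width of universal deep networks, which gives a new lower bound for that width.

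**Keywords.** model reduction, autoencoders, time windows, stability, embeddings

**MSC codes.** 41A46, 68T07, 57R40, 55Q25

## 1. Introduction

Solving an evolution equation for many initial conditions is expensive, and model reduction replaces the equation by a surrogate with few variables. Linear projection succeeds when the solution set is nearly flat. When it is not, autoencoders are a common alternative [10, 17]. One can go further and use several autoencoders, each responsible for a part of the data [7].

Dahal, Cheng, Liu, Lai and Liao [5] divide the data by time. Their model, WeldNet, has an autoencoder and a latent propagator on each time window, and a transcoder between consecutive windows. In their experiment at the intrinsic dimension, one window produces a twisted latent space and accumulates error, while two or four windows do not. They therefore propose windows as a substitute for a larger latent dimension. Their approximation theorems do not capture this effect: extra windows are handled by repeating networks and inserting identity transcoders, so the bounds do not improve. This leaves open the question of how many latent variables windows are worth.

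The question needs a stability constraint, because every state of an invertible flow can be encoded by its initial condition. Following Cohen, DeVore, Petrova and Wojtaszczyk [4], we measure stability by the Lipschitz constants of the encoder and decoder. Known topological limitations of autoencoders come from the shape of the data manifold [16]. In our main example, the data at each time form an embedded cube, and the obstruction lies in how that cube folds as time passes.

We prove four results.

1. **Welding.** Any number of windows with latent dimension $m$ can be replaced by one window with latent dimension $2m$, including its propagator (Theorem 3.4).

2. **Optimality of the factor two.** For the heat equation, two windows can be exponentially better conditioned than any single window of latent dimension below $3m/2$. For infinitely many $m$, this holds for every latent dimension below $2m-3$ (Theorem 3.5).

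3. **Lossless windows.** An exponential gap persists up to dimension about $3m/2$ when the windows reconstruct exactly and the transcoder is invertible (Theorem 3.7).

4. **Minimum width.** The latent dimension needed for welding equals the minimum width for uniform universal approximation of maps $\mathbb R^m\to\mathbb R^m$ for most $m$, and is within two of it for all $m$ (Theorem 3.8).

Several ingredients come from earlier work. The welding construction adapts Klee's trick of passing through the graph of a map [14]. The lower bounds use the deleted product method for approximating maps by embeddings, due to Repovš and Skopenkov [22]. Proposition A.3 is a variant of the necessity half of a criterion of Akhmetiev and Melikhov [1, Theorem 2.6]. The link between this problem and Hopf invariants is due to Akhmetiev, and Skopenkov used double covers of immersed projective spaces in dimensions $2,4,8$; see [19] for both.

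The closest recent work is by Chu and Weinkove [3]. They use immersions of projective spaces to bound the minimum width, and obtain the value $2m$ for $m=2,3,4,7,8$. A projective space immersed in $\mathbb R^m$ has dimension at most $m/2+O(\log m)$ [6], so the corresponding examples stop near $3m/2$. We pass this barrier by using manifolds that represent Mahowald's classes $\eta_j$ [18]. The class $\eta_4$ also underlies an older embedding obstruction, for the exotic $16$-sphere [12].

**Organization.** Section 2 defines the models, Section 3 states the theorems, Section 4 gives examples, and Section 5 concludes. Appendix A contains the topological tools and Appendix B the proofs of the theorems.

**Notations.** We write $Q=Q^m=[0,1]^m$, $B^m$ for the closed unit ball, and $|\cdot|$ for the Euclidean norm. For $M\ge m$, the map $\iota:\mathbb R^m\to\mathbb R^M$ appends zeros, and $\mathrm{pr}:\mathbb R^M\to\mathbb R^m$ keeps the first $m$ coordinates. We often define a Lipschitz map only where it is used. By Kirszbraun's theorem it extends to the whole space with the same constant, and nearest-point projection keeps its values in $Q$ when this is required.

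## 2. Windowed and Global Models

### 2.1. Trajectories

An *evolution* is a continuous family of trajectories $x_p(t)\in\mathbb R^D$, where $t\in[0,T]$ and $p$ ranges over a compact metric space. Trajectories that meet coincide afterwards. The evolution has *speed at most $L$* if every $x_p$ is $L$-Lipschitz in $t$.

### 2.2. WeldNet Models

As in [5], every component may use the current time. We do not count time as a latent variable.

**Definition 2.1 (WeldNet).** An *$(m,L,\epsilon)$-WeldNet* consists of times $0=w_1<\dots<w_{\mathsf W+1}=T$ with $w_{i+1}-w_i\ge1$, and of $L$-Lipschitz maps
$$\mathscr E^i_t:\mathbb R^D\to Q,\qquad \mathscr D^i_t:Q\to\mathbb R^D,\qquad \mathscr P^i_{t,s}:Q\to Q,\qquad \mathscr T^i:Q\to Q .$$
These are the encoders, decoders, propagators and transcoders. Here $s,t\in[w_i,w_{i+1}]$ and $0\le t-s\le1$, and transcoders are given for $i<\mathsf W$. The codes $z^i_p(t)=\mathscr E^i_t(x_p(t))$ and reconstructions $y^i_p(t)=\mathscr D^i_t(z^i_p(t))$ must satisfy:

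- **(W1)** $|y^i_p(t)-x_p(t)|\le\epsilon$.
- **(W2)** $\mathscr P^i_{t,s}(z^i_p(s))=z^i_p(t)$ and $\mathscr T^i(z^i_p(w_{i+1}))=z^{i+1}_p(w_{i+1})$.
- **(W3)** The paths $z^i_p$ and $y^i_p$ are $L$-Lipschitz in $t$.

Condition (W2) says that the propagator and transcoder losses vanish, as they do for the oracle maps in [5]. A prediction from any starting time to any later time then has error at most $\epsilon$. The lower bound on window lengths fixes the unit of time.

### 2.3. Global Autoencoders

Our lower bounds apply to a larger class than one-window WeldNets. No propagator is required, and the codes need only be continuous in time.

**Definition 2.2 (Global autoencoder).** A *global autoencoder* with latent dimension $M$ and error at most $\epsilon$ is a family of Lipschitz maps $\mathscr E_t:\mathbb R^D\to\mathbb R^M$ and $\mathscr D_t:\mathbb R^M\to\mathbb R^D$, for $t\in[0,T]$, such that $(p,t)\mapsto\mathscr E_t(x_p(t))$ is continuous and
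$$|\mathscr D_t(\mathscr E_t(x_p(t)))-x_p(t)|\le\epsilon\quad\text{for all }p,t.$$
Its *condition number* is $\kappa=\sup_t\operatorname{Lip}(\mathscr E_t)\operatorname{Lip}(\mathscr D_t)$.

A one-window $(M,L,\epsilon)$-WeldNet gives a global autoencoder with $\kappa\le L^2$. Appending zeros raises the latent dimension without changing $\kappa$ or the error.

**Definition 2.3 (Welding dimension).** The number $\mathsf{weld}(m)$ is the least $M$ with the following property. For all $L\ge1$ and $0<\epsilon\le1$ there is $K=K(m,L,\epsilon)$ such that every evolution of speed at most $L$ with an $(m,L,\epsilon)$-WeldNet has a global autoencoder with latent dimension $M$, error at most $2\epsilon$, and $\kappa\le K$.

## 3. Approximation Theory

### 3.1. Preliminaries

**Definition 3.1 (Odd map).** A continuous map from a space with an involution to $\mathbb R^M\setminus\{0\}$ is *odd* if the involution changes its sign. Two odd maps are *oddly homotopic* if they are homotopic through odd maps. Sets of pairs carry the involution $(z,z')\mapsto(z',z)$.

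The next definition identifies the transcoders that a single window cannot imitate.

**Definition 3.2 (Obstructed map).** Let $A\subset Q^m$ be compact, let $g:A\to Q^m$ be continuous, and let $M>m$. For $0<r\le1$, put
$$\Pi_r(g)=\{(z,z')\in A\times A:\ |z-z'|\ge r,\ |g(z)-g(z')|\ge r\}.$$
We call $g$ *$M$-obstructed at scale $r$* if $\iota(z-z')$ and $\iota(g(z)-g(z'))$ are not oddly homotopic as maps $\Pi_r(g)\to\mathbb R^M\setminus\{0\}$. We call it *$M$-obstructed* if this holds at some scale.

**Definition 3.3 (Minimum width [13]).** The number $\mathsf{width}(m)$ is the least $M$ such that every continuous map $Q\to\mathbb R^m$ is a uniform limit of maps $\mathrm{pr}\circ e$, with $e:Q\to\mathbb R^M$ a smooth embedding.

Hwang [13] proved that $\mathsf{width}(m)$ is the least width at which deep leaky-ReLU networks approximate all continuous maps $\mathbb R^m\to\mathbb R^m$ uniformly on compact sets. It is also a lower bound for ReLU networks.

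For $m\ge2$, let $k(m)$ be the largest of the following numbers:

- (i) $\lceil m/2\rceil$;
- (ii) the elements of $\{2,3,4,7,8\}$ that are at most $m$;
- (iii) the numbers $2^j-2$ with $j\ge3$ and $2^j<m$.

In particular, $k(m)\ge2$.

### 3.2. Main Theorems

**Theorem 3.4 (Welding).** *Let $L\ge1$, $0\le\epsilon\le1$ and $0<\delta\le1$. If an evolution of speed at most $L$ has an $(m,L,\epsilon)$-WeldNet, then it has a one-window $(2m,L',\epsilon+\delta)$-WeldNet with*
$$L'=36\sqrt m\,L^6/\delta .$$

The constant $L'$ does not depend on $T$, $\mathsf W$ or $D$. The new model is assembled explicitly from the old components in Appendix B.1. The next theorem shows that the additional coordinates are needed.

**Theorem 3.5 (Exponential separation).** *For every $m\ge2$ there are a smooth map $g:Q\to Q$ and constants $c,C>0$ such that the evolution*
$$x_z(t)=\big(e^{-t}z,\ g(z)\big)\in\mathbb R^{2m},\qquad z\in Q, \tag{3.1}$$
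*has the following properties for every $T\ge1$.*

*(a) For each $0<\epsilon\le1$, it has an $(m,C/\epsilon,\epsilon)$-WeldNet with at most two windows.*

*(b) Every global autoencoder with latent dimension less than $m+k(m)$ and error at most $c$ has $\kappa\ge ce^T$.*

The proof is in Appendix B.2. The growth rate in (b) is sharp, since using the code $z$ at all times gives $\kappa=O(e^T)$. Thus $k(m)-1$ additional latent variables improve the conditioning of a single window by at most a constant factor, while a second window removes the dependence on $T$.

Taking $\delta=\epsilon$ in Theorem 3.4, and $\epsilon=c/2$ with $T\to\infty$ in Theorem 3.5, gives the optimal constant.

**Corollary 3.6.** *For $m\ge2$ we have $m+k(m)\le\mathsf{weld}(m)\le2m$. In particular, $\mathsf{weld}(m)\ge2m-3$ for $m=2^j+1$, and*
$$\limsup_{m\to\infty}\frac{\mathsf{weld}(m)}{m}=2 .$$

The second window in Theorem 3.5 discards modes that have decayed. A separation also holds when nothing is discarded.

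**Theorem 3.7 (Lossless windows).** *For every $m\ge4$ there are $c,L>0$ such that, for each $T\ge2$, some evolution of speed at most $L$ has the following properties.*

*(a) It has a two-window $(m,L,0)$-WeldNet whose transcoder is $L$-bi-Lipschitz on the codes that occur.*

*(b) Every global autoencoder with latent dimension less than $\lfloor3m/2\rfloor-1$ and error at most $c$ has $\kappa\ge ce^{T/2}$.*

This is proved in Appendix B.3. Our last theorem, proved in Appendix B.4, identifies the welding dimension with a known invariant.

**Theorem 3.8 (Welding and width).** *For every $m\ge2$,*
$$\mathsf{weld}(m)\le\mathsf{width}(m)\le\max\big\{\mathsf{weld}(m),\ \lceil3(m+1)/2\rceil\big\}.$$

By Corollary 3.6, the two numbers differ by at most two, and they are equal whenever $2^j<m\le2^{j+1}-7$. It also follows that $\mathsf{width}(m)\ge2m-3$ for $m=2^j+1$. Hence the upper bound $2m$ of Hanin and Sellke [9] for ReLU networks is within three of the optimum in infinitely many dimensions.

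## 4. Examples

### 4.1. One Latent Variable

The mechanism is already visible for $m=1$. Take $g(z)=4z(1-z)$ in (3.1), so that a parabolic arc collapses onto a segment. Consider a global autoencoder with one latent variable and error $\epsilon<1/4$.

At time $0$, parameters with $z'-z\ge1/2$ receive different codes. These pairs form a connected set, so the code of $1/2$ lies between the codes of $0$ and $1$. It stays between them, because $x_{1/2}(t)$ remains at distance at least $1$ from $x_0(t)$ and $x_1(t)$.

At time $T$, the two outer codes are therefore at least $2(1-2\epsilon)/\operatorname{Lip}(\mathscr D_T)$ apart. The corresponding states are only $e^{-T}$ apart, so $\kappa\ge2(1-2\epsilon)e^T$. A transcoder avoids this by folding the latent interval in one step.

### 4.2. Heat Equation

Consider $u_t=u_{yy}$ for $u(\cdot,t):\mathbb R/2\pi\mathbb Z\to\mathbb R^m$, with initial data $g(z)+\sqrt2\,z\cos y$. The solution is
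$$u(y,t)=g(z)+\sqrt2\,e^{-t}z\cos y .$$
In the normalized $L^2$ norm, this family is isometric to (3.1). The flow is linear and nonexpansive. With time appended to the state, it satisfies the assumptions of [5] with a single segment. The growth in Theorem 3.5(b) enters the bounds of [5] through the Lipschitz constant of the oracle encoder.

Table 1 compares the latent dimensions needed for conditioning independent of $T$.

| Two windows suffice at $m=$ | 2 | 3 | 4 | 5 | 7 | 8 | 16 | 17 | 33 | 65 |
|---|---|---|---|---|---|---|---|---|---|---|
| One window needs at least | 4 | 6 | 8 | 9 | 14 | 16 | 24 | 31 | 63 | 127 |
| One window suffices at | 4 | 6 | 8 | 10 | 14 | 16 | 32 | 34 | 66 | 130 |

*Table 1. The bounds of Theorems 3.4 and 3.5.*

**Remark (Time grids).** Suppose the encoder and decoder are $K$-Lipschitz jointly in their input and in time, with $K\ge1$. If the error is at most $c/2$ on a time grid of spacing $\Delta t$, then it is at most $c/2+O(K^2\Delta t)$ at all times. Below the dimension threshold, Theorem 3.5(b) therefore gives $K^2\ge c'\min\{e^T,1/\Delta t\}$ for some $c'>0$.

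## 5. Conclusion

Time windows can always be removed by doubling the latent dimension, and no smaller factor works in general. Below the required dimension, removing them can cost a factor exponential in the horizon, even for the heat equation.

These results concern uniform error and models that can encode a state at any time. They do not address training, mean-square error, or models that encode only the initial state. Two questions remain open. The exact value of $\mathsf{weld}(m)$ is not determined for general $m$, and the optimal factor for lossless windows is only located between $3/2$ and $2$.

## Appendix A. Helper Topological Results

### A.1. Results from the Literature

Besides textbook algebraic and differential topology, we use the following results. We write $\pi_n^s$ for stable homotopy, and $X_+$ for $X$ with a disjoint base point.

**(F1) Immersions [11, 20].** Let $N$ be a smooth manifold without boundary. Suppose that $\dim N<m$, or that $\dim N=m$ and $N$ has no compact component. Then every fiberwise linear injection $TN\to\mathbb R^m$ is homotopic, through such maps, to the derivative of an immersion.

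**(F2) Surgery below the middle dimension [24, Chapter 1].** Let $n\ge6$ be even. Every element of the framed bordism group $\pi^s_n(\mathbb{RP}^\infty_+)$ is represented by a closed stably framed $n$-manifold $N$ and a map $N\to\mathbb{RP}^\infty$ that induces isomorphisms on $\pi_i$ for $i<n/2$.

**(F3) Highly connected manifolds [23].** Let $n\ge8$ be divisible by $4$. A closed, smooth, stably parallelizable, $(n/2-1)$-connected $n$-manifold is homeomorphic to $S^n$ or to a connected sum of copies of $S^{n/2}\times S^{n/2}$.

**(F4) Mahowald's classes [18]; see also [21, Section 1.5].** Let $j\ge3$ and $\ell=2^j-3$. Some element of $\pi_{2\ell+4}(S^{\ell+1})$ has Hopf invariant an odd multiple of the generator $\nu$ of $\pi_3^s=\mathbb Z/24$. The James–Hopf map $\Omega^{\ell+1}S^{\ell+1}\to\Omega^\infty\Sigma^\infty\mathbb{RP}^\ell$ turns the Hopf invariant into the collapse onto the top cell [15]. Consequently, some $\alpha\in\pi^s_{\ell+3}(\mathbb{RP}^\ell)$ maps to an odd multiple of $\nu$ in $\pi^s_{\ell+3}(S^\ell)$.

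**(F5) Approximation by embeddings [22, 8]; see [1, Theorem 2.4(a) and Section 1.2].** Let $2M\ge3(m+1)$, and let $f:Q^m\to\mathbb R^M$ be piecewise linear. Suppose that $f(z)-f(z')$, on the set where it is nonzero, is oddly homotopic to the restriction of an odd map defined on all pairs $z\ne z'$. Then $f$ is a uniform limit of smooth embeddings.

### A.2. Properties of Obstructed Maps

Call a continuous map $h:Q\to\mathbb R^M$ *$r$-separating* if $h(a)\ne h(b)$ whenever $|a-b|\ge r$.

**Proposition A.1.** *Let $g:A\to Q$ be $M$-obstructed at scale $r$, and let $h_0,h_1:Q\to\mathbb R^M$ be $r$-separating. Every homotopy $H_t:A\to\mathbb R^M$ from $h_0|_A$ to $h_1\circ g$ satisfies $H_t(z)=H_t(z')$ for some $t$ and some $(z,z')\in\Pi_r(g)$.*

*Proof.* Let $h$ be $r$-separating. We claim that $h(a)-h(b)$ is oddly homotopic to $\iota(a-b)$ on the set of pairs in $Q\times Q$ with $|a-b|\ge r$.

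Let $o$ be the center of $Q$ and let $u=(a-b)/|a-b|$. Move $(a,b)$ linearly to $(o+ru/2,\ o-ru/2)$. The pair stays in $Q\times Q$, and its difference remains a positive multiple of $u$ of length at least $r$. So $h(a)-h(b)$ is oddly homotopic to an odd function of $u\in S^{m-1}$.

Any two odd maps $S^{m-1}\to\mathbb R^M\setminus\{0\}$ are oddly homotopic. Indeed, one builds the homotopy over one hemisphere of each sphere $S^0\subset\dots\subset S^{m-1}$ and extends it by oddness. Each step is possible because $\pi_i(S^{M-1})=0$ for $i\le m-1$. This proves the claim.

If $H_t$ identified no pair of $\Pi_r(g)$, we would have odd homotopies
$$\iota(z-z')\simeq h_0(z)-h_0(z')\simeq h_1(g(z))-h_1(g(z'))\simeq\iota(g(z)-g(z'))$$
on $\Pi_r(g)$. This contradicts the hypothesis. ∎

**Proposition A.2.** *If some map $g_0:A\to Q$ is $M$-obstructed, then some smooth surjection $g:Q\to Q$ is $M$-obstructed.*

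*Proof.* Shrinking $A$ by a homothety changes only the scale. So assume that $A\subset[0,1/3]^m$ and that $g_0$ is obstructed at scale $r$. By Tietze extension and mollification, there is a smooth map $Q\to Q$ within $r/4$ of $g_0$ on $A$. Use a smooth partition of unity to combine it with a smooth map $Q\to Q$ that sends $[2/3,1]^m$ onto $Q$. This gives a smooth surjection $g$ with $|g-g_0|\le r/4$ on $A$.

Now $\Pi_r(g_0)\subset\Pi_{r/2}(g)$. On $\Pi_r(g_0)$, the linear homotopy from $g(z)-g(z')$ to $g_0(z)-g_0(z')$ is odd and never vanishes. Hence $g$ is obstructed at scale $r/2$. ∎

### A.3. Construction of Obstructed Maps

**Proposition A.3.** *Let $n<m<M$, and let $S$ be a closed smooth $n$-manifold with a free smooth involution $\tau$. Assume:*

*(a) There is an immersion $f:S\to\mathbb R^m$ with trivial normal bundle and $f\circ\tau=f$.*

*(b) The space $S\times B^{m-n}$ is homeomorphic to a subset of $\mathbb R^m$.*

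*If no map from a compact subset of $Q$ to $Q$ is $M$-obstructed, then there is a continuous map $\phi:S\times B^m\to\mathbb R^M\setminus\{0\}$ with*
$$\phi(\tau s,-v)=-\phi(s,v),\qquad \phi(s,v)=\iota v\ \text{ for }|v|=1. \tag{A.1}$$

*Proof.* A normal framing extends $f$ to a smooth map $g:S\times B^{m-n}\to\mathbb R^m$ that is a local diffeomorphism along $S=S\times\{0\}$. After a homothety and a translation of the target, $g$ takes values in $Q$.

Apply the inverse function theorem to $(s,y)\mapsto(s,g(y)-f(s))$ along the compact set $\{y=s\}$. For small $\rho>0$ it gives a continuous map $\sigma:S\times B^m\to S\times B^{m-n}$ with
$$\sigma(s,0)=s,\qquad g(\sigma(s,v))=f(s)+\rho v .$$
By (b), we may identify $S\times B^{m-n}$ with a compact set $A\subset Q$.

Consider the pair $(z,z')=(\sigma(s,v),\sigma(\tau s,-v))$. The involution $(s,v)\mapsto(\tau s,-v)$ exchanges $z$ and $z'$, and $g(z)-g(z')=2\rho v$. Thus $z\ne z'$ when $v\ne0$. This also holds when $v=0$, since $\tau$ is free. So $\psi(s,v)=\iota(z-z')$ is an odd map on all of $S\times B^m$.

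By compactness, the pairs with $|v|=1$ lie in some $\Pi_r(g)$. Since $g$ is not obstructed, $\psi$ is oddly homotopic to $\iota v$ on $S\times S^{m-1}$. Define $\phi(s,v)=\psi(s,2v)$ for $|v|\le1/2$, and use this homotopy on $1/2\le|v|\le1$. ∎

The next proposition is the step that reaches the factor two. It gives an involution on a manifold of dimension $n$ that forces almost $n$ extra coordinates, although (a) and (b) already hold in $\mathbb R^{n+1}$.

**Proposition A.4.** *Let $n=2^j$ with $j\ge3$, and let $m>n$. There is a closed $n$-manifold $S$ with a free involution that satisfies (a) and (b) of Proposition A.3, and for which no map (A.1) exists with $M=m+n-3$.*

*Proof.* Put $\ell=n-3$ and $P=\mathbb{RP}^\infty/\mathbb{RP}^{\ell-1}$.

**Step 1: a nonzero class.** Let $\alpha$ be as in (F4). Its image $\bar\alpha\in\pi_n^s(P)$ is an odd multiple $\nu'$ of $\nu$, composed with the inclusion of the bottom cell $S^\ell\subset P$. We claim that $\bar\alpha\ne0$.

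Otherwise this inclusion extends to a stable map $\beta:S^\ell\cup_{\nu'}e^{\ell+4}\to P$. Let $x^i$, for $i\ge\ell$, be the generators of $\widetilde H^*(P;\mathbb Z/2)$. Since $\mathrm{Sq}^4$ detects $\nu'$, we have $\beta^*\mathrm{Sq}^4x^\ell\ne0$. But $\ell\equiv5\pmod8$, so $\binom\ell4$ and $\binom{\ell+2}2$ are odd, and
$$\mathrm{Sq}^4x^\ell=x^{\ell+4}=\mathrm{Sq}^2x^{\ell+2}.$$
The domain of $\beta$ has no cohomology in degree $\ell+2$, so $\beta^*$ sends the right side to zero. This is a contradiction.

**Step 2: the manifold.** Regard $\alpha$ as an element of $\pi_n^s(\mathbb{RP}^\infty_+)$, and represent it by $\chi:N\to\mathbb{RP}^\infty$ as in (F2). Let $S\to N$ be the induced double cover. Then $S$ is closed, stably parallelizable and $(n/2-1)$-connected.

By (F3), $S$ is homeomorphic to a sphere or a connected sum of copies of $S^{n/2}\times S^{n/2}$. Each of these bounds a smooth domain in $\mathbb R^{n+1}$, and a collar gives (b).

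The bundle $TN\oplus\mathbb R$ is stably trivial and has rank greater than $n$, so it is trivial. By (F1), $N$ immerses in $\mathbb R^{n+1}$ with trivial normal bundle. Composing with $S\to N$ and $\mathbb R^{n+1}\subset\mathbb R^m$ gives (a).

**Step 3: the obstruction.** Let $\gamma$ be the line bundle on $N$ associated with $S$, and let $i\gamma$ be the sum of $i$ copies of it. Suppose $\phi$ satisfies (A.1) with $M=m+\ell$. Normalize it so that $|\phi|=1$.

The formula $(1-\theta)\iota v+\theta\phi(s,v)$ defines a fiberwise homotopy from the disc bundle of $m\gamma$ to the disc bundle of $(m+\ell)\gamma$. It starts at the inclusion, is constant on the sphere bundle, and ends at a map into the sphere bundle.

Choose a bundle $\xi$ such that $m\gamma\oplus\xi$ is trivial, of rank $a$ say. Take the fiberwise product of this homotopy with the identity of $\xi$. We find that the inclusion of Thom spaces
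$$\mathrm{Th}(m\gamma\oplus\xi)\longrightarrow\mathrm{Th}(m\gamma\oplus\xi\oplus\ell\gamma)$$
is null-homotopic. This inclusion is the $a$-fold suspension of the zero section $N_+\to\mathrm{Th}(\ell\gamma)$. So the zero section is stably null-homotopic.

Over $\mathbb{RP}^\infty$, the Thom space of $\ell$ copies of the tautological bundle is $P$, and the zero section is homotopic to the collapse map [2]. Hence the composite
$$N_+\xrightarrow{\ \chi\ }\mathbb{RP}^\infty_+\longrightarrow P$$
factors up to homotopy through the zero section of $\ell\gamma$, and is stably null-homotopic. But it sends the framed fundamental class $[N]\in\pi_n^s(N_+)$ to $\bar\alpha\ne0$. This is a contradiction. ∎

**Proposition A.5.** *For every $m\ge2$, some smooth surjection $g:Q\to Q$ is $(m+k(m)-1)$-obstructed.*

*Proof.* Put $k=k(m)$ and $M=m+k-1>m$. By Propositions A.2 and A.3, it suffices to find $S$ satisfying (a) and (b) for which (A.1) has no solution. If $k$ comes from case (iii) of its definition, this is Proposition A.4.

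In cases (i) and (ii), take $S=S^{k-1}$ with the antipodal involution. Condition (b) holds because $k\le m$. We check (a) in each case.

In case (i), $m\ge2(k-1)+1$, so $\mathbb{RP}^{k-1}$ immerses in $\mathbb R^m$ by Whitney's theorem. The pullback of the normal bundle to $S$ is stably trivial and has rank greater than $k-1$. It is therefore trivial.

In case (ii), $\mathbb{RP}^{k-1}$ is parallelizable for $k=2,4,8$, and it is a hypersurface of the parallelizable manifold $\mathbb{RP}^k$ for $k=3,7$. By (F1), it immerses in $\mathbb R^k\subset\mathbb R^m$. The normal line bundle becomes trivial on the orientable manifold $S$.

In both cases, a solution of (A.1) factors through the quotient map
$$(s,v)\mapsto\big(\sqrt{1-|v|^2}\,s,\ v\big)\in S^{m+k-1}.$$
It then gives an odd map $S^M\to\mathbb R^M\setminus\{0\}$, contrary to the Borsuk–Ulam theorem. ∎

For lossless windows we need an obstructed map that is invertible.

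**Proposition A.6.** *Let $d\ge3$ and $k=\lfloor(d-1)/2\rfloor$. There are a compact set $A\subset Q^d$ and a bi-Lipschitz embedding $g:A\to Q^d$ that is $(d+k)$-obstructed.*

*Proof.* Since $d\ge2k+1$, there is a smooth copy $Y\subset\mathbb R^d$ of $\mathbb{RP}^k$. Each $y\in Y$ represents a line in $\mathbb R^{k+1}\subset\mathbb R^d$. Let $F(y)\in O(d)$ be the reflection that negates this line.

By (F1), an open tubular neighborhood of $Y$ admits a local diffeomorphism $g$ into $\mathbb R^d$ whose derivative along $Y$ is homotopic to $F$ in $GL_d(\mathbb R)$. Embeddings $Y\to\mathbb R^d$ are dense in the $C^1$ topology, so after a small perturbation $g$ is injective on $Y$. It is then bi-Lipschitz on a small closed tubular neighborhood $A$. Translate and rescale so that $A$ and $g(A)$ lie in $Q^d$.

For small fixed $\rho$, the pairs $(y+\rho v,\ y-\rho v)$ with $(y,v)\in Y\times S^{d-1}$ lie in some $\Pi_r(g)$. Their difference is $2\rho v$, and the difference of their images is $2\rho\,Dg(y)v+o(\rho)$, uniformly. Suppose $g$ is not $(d+k)$-obstructed. Then $\iota v$ and $\iota F(y)v$ are homotopic through maps $Y\times S^{d-1}\to\mathbb R^{d+k}\setminus\{0\}$ that are odd in $v$.

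Let $\xi$ be the bundle over $Y\times S^1$ obtained from $Y\times[0,1]\times\mathbb R^d$ by identifying $(y,1,v)$ with $(y,0,F(y)v)$. The homotopy is a fiberwise odd map from the sphere bundle of $\xi$ to $\mathbb R^{d+k}\setminus\{0\}$. Equivalently, it is a nowhere zero section of $d+k$ copies of the tautological line bundle on the projective bundle $\mathbb P(\xi)$.

The first Stiefel–Whitney class $\omega$ of this line bundle therefore satisfies $\omega^{d+k}=0$. Integration along the fiber sends $\omega^{d-1+i}$ to the dual Stiefel–Whitney class $\bar w_i(\xi)$. Hence $\bar w_{k+1}(\xi)=0$.

On the other hand, $\xi=(\gamma\otimes\mu)\oplus\gamma^\perp$, where $\gamma$ is the tautological bundle on $Y$ and $\mu$ is the Möbius bundle on $S^1$. Let $x$ and $u$ be their first Stiefel–Whitney classes. The total class of $\xi$ is
$$\frac{1+x+u}{1+x}=1+\frac u{1+x}.$$
It is its own inverse, since $u^2=0$. So $\bar w_{k+1}(\xi)=ux^k\ne0$, a contradiction. ∎

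## Appendix B. Proof of Main Results

### B.1. Proof of Theorem 3.4

We replace each transcoder by a continuous deformation of the latent space. A *bridge* for $g:Q\to Q$, with constant $C$ and defect $\eta$, is a family of $C$-Lipschitz maps $H_\theta:Q\to\mathbb R^M$ and $R_\theta:\mathbb R^M\to Q$, for $\theta\in[0,1]$, such that
$$H_0=\iota,\qquad H_1=\iota\circ g,\qquad R_0H_0=R_1H_1=g,\qquad |R_\theta H_\theta z-g(z)|\le\eta .$$
We also require the paths $\theta\mapsto H_\theta z$ and $\theta\mapsto R_\theta H_\theta z$ to be $C$-Lipschitz for each $z$.

**Lemma B.1.** *Assume the hypotheses of Theorem 3.4. Suppose each transcoder has a bridge in $\mathbb R^M$ with constant $C\ge L$ and defect at most $\delta/(2L)$. Then there is a global autoencoder with latent dimension $M$ and error at most $\epsilon+\delta$. Its encoders, decoders, code paths and reconstruction paths are $12CL^2/\delta$-Lipschitz.*

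*Proof.* Put $\Delta=\delta/(4L)\le1/4$. We specify new codes $\hat z_p$ and reconstructions $\hat y_p$. In window $i$ we keep $\hat z_p=\iota z^i_p$ and $\hat y_p=y^i_p$, except during the time $2\Delta$ before an interface $w=w_{i+1}<T$.

On $[w-2\Delta,w-\Delta]$, we run the old model at double speed. Put $a=(t-w+2\Delta)/\Delta$ and $\varphi=t+a\Delta\le w$, and set
$$\hat z_p(t)=\iota z^i_p(\varphi),\qquad \hat y_p(t)=(1-a)\,y^i_p(\varphi)+a\,y^{i+1}_p(w).$$
On $[w-\Delta,w]$, we cross the bridge for $\mathscr T^i$. Put $\theta=(t-w+\Delta)/\Delta$, and set
$$\hat z_p(t)=H_\theta(z^i_p(w)),\qquad \hat y_p(t)=\mathscr D^{i+1}_w(R_\theta\hat z_p(t)).$$
By (W2) and the endpoint conditions of the bridge, the formulas agree at $w-2\Delta$, $w-\Delta$ and $w$.

**Error.** During the modified interval, a state moves by at most $2L\Delta=\delta/2$. The defect of the bridge contributes at most $\delta/2$. So the error is at most $\epsilon+\delta$.

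**Encoder.** The code $\hat z_p(t)$ is obtained from $x_p(t)$ by applying $\mathscr E^i_t$, at most one propagator, and then $\iota$ or $H_\theta$. This composition is $CL^2$-Lipschitz.

**Decoder.** On the first interval,
$$y^{i+1}_p(w)=\mathscr D^{i+1}_w\,\mathscr T^i\,\mathscr P^i_{w,\varphi}\big(z^i_p(\varphi)\big),$$
so $\hat y_p(t)$ is an $L^3$-Lipschitz function of $\hat z_p(t)$. On the second interval, the constant is $CL$.

**Paths.** On the first interval, $\hat z_p$ has speed at most $2L$, and $\hat y_p$ has speed at most $2L+(2\epsilon+2L\Delta)/\Delta\le12L/\delta$. On the second interval, both speeds are at most $CL/\Delta=4CL^2/\delta$. The bounds on the encoders and code paths imply that $\hat z_p(t)$ is jointly continuous in $(p,t)$. ∎

*Proof of Theorem 3.4.* Let $g$ be a transcoder. Define $H_\theta z\in Q^{2m}$ by traversing three segments, each in time $1/3$:
$$(z,0)\ \longrightarrow\ (z,g(z))\ \longrightarrow\ (g(z),g(z))\ \longrightarrow\ (g(z),0).$$
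On these segments, let $R_\theta(u,v)$ be $g(u)$, $v$ and $u$, respectively. This is a bridge with defect $0$ and constant $C=3\sqrt m\,L$. Lemma B.1 gives (W1) and (W3), with all constants at most $36\sqrt m\,L^3/\delta$.

It remains to construct the propagator. We claim that
$$|H_{\theta'}z-H_{\theta'}z'|\le2L\,|H_\theta z-H_\theta z'|\qquad\text{for }\theta\le\theta'. \tag{B.1}$$
If $\theta$ lies in the first segment, then $H_\theta z$ contains $z$ as a block, and $H_{\theta'}$ is $2L$-Lipschitz. Otherwise, each block of $H_{\theta'}z$ is a linear combination of the two blocks of $H_\theta z$. The coefficients do not depend on $z$, are nonnegative, and sum to at most one. Both cases give (B.1).

Now let $0\le t-s\le1$. The interval $[s,t]$ is contained in at most two of the old windows. Within each, the new code first follows the old code forward over a time span of at most $2$, which expands distances by at most $L^2$. It may then cross part of a bridge, which expands them by at most $2L$. Hence, for all trajectories $p$ and $q$,
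$$|\hat z_p(t)-\hat z_q(t)|\le4L^6\,|\hat z_p(s)-\hat z_q(s)|.$$
So $\hat z_p(s)\mapsto\hat z_p(t)$ is a well-defined $4L^6$-Lipschitz propagator, and (W2) holds. ∎

### B.2. Proof of Theorem 3.5

The theorem follows from Proposition A.5 and the next lemma, applied with $M=m+k(m)-1$.

**Lemma B.2.** *Let $g:Q\to Q$ be a smooth surjection that is $M$-obstructed at scale $r$, and put $c=r/(8\sqrt m)$. Then (3.1) satisfies Theorem 3.5(a). Moreover, every global autoencoder with latent dimension at most $M$ and error at most $c$ has $\kappa\ge ce^T$. In particular, $\mathsf{weld}(m)>M$.*

*Proof.* **The windowed model.** Put $t_*=1+\log(\sqrt m/\epsilon)$. If $T\le t_*+1$, use one window. Otherwise, split at $t_*$.

In the first window, use the code $z$ and the decoder $z\mapsto(e^{-t}z,g(z))$. The encoder has Lipschitz constant at most $e^t\le e^2\sqrt m/\epsilon$. In the second window, use the code $g(z)$ and the decoder $y\mapsto(0,y)$. The error there is at most $\sqrt m\,e^{-t_*}\le\epsilon$.

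The propagators are identities, the transcoder is $g$, and all paths have speed at most $\sqrt m$. This proves (a).

**The lower bound.** Append zeros so that the latent dimension is $M$. Suppose the error is at most $c\le r/8$ and $\kappa<ce^T$. For $0\le a\le1$, the point $(ae^{-T}z,g(z))$ is within $\sqrt m\,e^{-T}$ of $x_z(T)$. Therefore
$$\big|\mathscr D_T\mathscr E_T(ae^{-T}z,g(z))-x_z(T)\big|\le\kappa\sqrt m\,e^{-T}+\frac r8\le\frac r4 . \tag{B.2}$$

Define $h_0(z)=\mathscr E_0(z,g(z))$ and $h_1(y)=\mathscr E_T(0,y)$. The decoder $\mathscr D_0$ recovers $z$ from $h_0(z)$ within $r/8$, so $h_0$ is $r$-separating. Since $g$ is onto, (B.2) with $a=0$ shows that $\mathscr D_T$ recovers every $y\in Q$ from $h_1(y)$ within $r/4$. So $h_1$ is also $r$-separating.

Join $h_0$ to $h_1\circ g$ in two stages. First follow $\mathscr E_t(x_z(t))$ for $0\le t\le T$. Then follow $\mathscr E_T(ae^{-T}z,g(z))$ as $a$ decreases from $1$ to $0$. At every moment, the current decoder recovers $g(z)$ within $r/4$. Thus this homotopy identifies no pair of $\Pi_r(g)$, contrary to Proposition A.1.

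The last assertion follows by fixing $\epsilon=c/2$ in (a) and letting $T\to\infty$. ∎

### B.3. Proof of Theorem 3.7

Put $d=m-1$, and take $g:A\to Q^d$ from Proposition A.6. It is $M$-obstructed at some scale $r$, where
$$M=d+\lfloor(d-1)/2\rfloor=\lfloor3m/2\rfloor-2 .$$
The parameter set is $\Lambda=(A\times\{0\})\cup(Q^d\times\{1\})$. Define $G(z,0)=g(z)$ and $G(z,1)=z$. The map $(z,b)\mapsto(G(z,b),b)$ is bi-Lipschitz on $\Lambda$.

Let $a(t)=1/\cosh(t-T/2)$. Let $\lambda(t)$ be a translate of a fixed smooth nonincreasing function, equal to $1$ for $t\le T/2-1$, to $1/2$ at $T/2$, and to $0$ for $t\ge T/2+1$. Define the evolution
$$x_{(z,b)}(t)=\big(\lambda(t)z,\ (1-\lambda(t))G(z,b),\ a(t)b\big).$$
Distinct trajectories never meet, and their speed is bounded independently of $T$.

**Part (a).** Split at $T/2$. Use the code $(z,a(t)b)$ in the first window and $(G(z,b),a(t)b)$ in the second. Both encoders are $2$-Lipschitz.

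When $|t-T/2|\ge1$, the state is the code with a block of zeros inserted. When $|t-T/2|\le1$, we have $a(t)\ge1/\cosh1$, so $(z,b)$ is a uniformly Lipschitz function of the code. In both cases, exact decoders exist with constants independent of $T$.

The propagators multiply the last coordinate by $a(t)/a(s)\le e$. The transcoder is $(z,b)\mapsto(G(z,b),b)$. This proves (a).

**Part (b).** Put $c=r/16$. Suppose a global autoencoder with latent dimension $M$ has error at most $c$ and $\kappa<ce^{T/2}$. For $y\in Q^d$, define
$$h_0(y)=\mathscr E_0(y,0,0),\qquad h_1(y)=\mathscr E_T(0,y,0).$$
The points $(y,0,0)$ and $(0,y,0)$ are within $2e^{-T/2}$ of $x_{(y,1)}(0)$ and $x_{(y,1)}(T)$, respectively. As in (B.2), the decoders recover $y$ within $3c<r/4$. So $h_0$ and $h_1$ are $r$-separating.

The maps $z\mapsto\mathscr E_t(x_{(z,0)}(t))$ form a homotopy from $h_0|_A$ to $h_1\circ g$. For $(z,z')\in\Pi_r(g)$, the two states are always at distance at least $r\max\{\lambda,1-\lambda\}\ge r/2>2c$. Their codes are therefore distinct, contrary to Proposition A.1. ∎

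### B.4. Proof of Theorem 3.8

**The first inequality.** Let $M=\max\{\mathsf{width}(m),m+1\}$. Fix $L$ and $\epsilon$, and put $\eta=\epsilon/(2L)$.

By the Arzelà–Ascoli theorem, the $L$-Lipschitz maps $Q\to Q$ form a compact set. Hence there is a finite list of smooth embeddings $Q\to\mathbb R^M$, depending only on $m$, $L$ and $\epsilon$, such that every $L$-Lipschitz map $g:Q\to Q$ satisfies $|\mathrm{pr}\circ e-g|\le\eta$ for some $e$ on the list.

Each such $e$ is joined to $\iota$ by a smooth path of embeddings $e_a$, with $e_0=\iota$ and $e_1=e$. To see this, translate $e$ so that $e(0)=0$, and deform it to its derivative at $0$ through the maps $e(sz)/s$. Then use that injective linear maps $\mathbb R^m\to\mathbb R^M$ form a connected set. By compactness, the maps $e_a$ and their inverses are uniformly Lipschitz.

For $0\le\theta\le1/2$, set
$$H_\theta=e_{2\theta},\qquad R_\theta=\big((1-2\theta)g+2\theta\,\mathrm{pr}\circ e\big)\circ e_{2\theta}^{-1}.$$
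For $1/2<\theta\le1$, set
$$H_\theta=(2-2\theta)e+(2\theta-1)\,\iota\circ g,\qquad R_\theta=\mathrm{pr}.$$
After projecting the values of $R_\theta$ onto $Q$, this is a bridge for $g$ with defect at most $\eta$. Since the list is finite, its constant depends only on $m$, $L$ and $\epsilon$.

Lemma B.1 with $\delta=\epsilon$ gives $\mathsf{weld}(m)\le M$. Corollary 3.6 gives $\mathsf{weld}(m)\ge m+2$, so $M=\mathsf{width}(m)$.

**The second inequality.** Let $M=\max\{\mathsf{weld}(m),\lceil3(m+1)/2\rceil\}$. By Proposition A.2 and Lemma B.2, no map $Q\to Q$ is $M$-obstructed.

Let $g:Q\to Q$ be piecewise linear. The set $U=\{(z,z'):g(z)\ne g(z')\}$ is the complement of an invariant subpolyhedron of $Q\times Q$. It therefore deforms equivariantly into a compact subset of itself, and that subset lies in some $\Pi_r(g)$. Hence $\iota(g(z)-g(z'))$ is oddly homotopic on $U$ to $\iota(z-z')$, which is an odd map on all pairs $z\ne z'$.

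By (F5), $\iota\circ g$ is a uniform limit of smooth embeddings. Piecewise linear maps are dense, and every continuous map $Q\to\mathbb R^m$ can be translated and rescaled to take values in $Q$. Thus $\mathsf{width}(m)\le M$. ∎
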